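# Structured total least squares for every affine structure: singular chains and their length

Claude

*Autonomous unpublished manuscript*

**Abstract—** De Moor characterized the solution of the Structured Total Least Squares (STLS) problem as the smallest triplet of a nonlinear generalized singular value decomposition (SVD). His derivation presupposes Lagrange multipliers, and the characterization can fail for almost all data. We replace triplets by *singular chains*, which satisfy equations of the same form modulo $t^k$. For every real affine structure, every attainable rank bound and every data vector violating that bound, the chains have finitely many values, and the smallest one gives exactly the optimal approximants. For rank reduction by one of real $p\times q$ matrices, $p\ge q=r+1$, the worst case length $k$ lies between $(p/2r)^r$ and $(22p/r)^r$. For rank reduction by one of complex square matrices, $k\le 2q-1$ suffices. Still for rank reduction by one, we determine exactly the real structures for which triplets suffice, whatever the data, the constant term and the exact rows appended to the matrix.

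**Keywords—** Structured Total Least Squares, Riemannian singular value decomposition, structured low rank approximation, Jordan chain, constraint qualification, Hankel matrix.

## I. Introduction

Structured Total Least Squares asks for the smallest correction of a data vector that lowers the rank of a matrix built from it. Let $B(b)=B_0+b_1B_1+\dots+b_mB_m$, with given $B_i\in\mathbb R^{p\times q}$. For a data vector $a\in\mathbb R^m$ and $1\le r<q\le p$, we consider

$$\min_{b\in\mathbb R^m}\|a-b\|^2\quad\text{subject to}\quad \operatorname{rank}B(b)\le r. \tag{1}$$

Noisy realization and system identification lead to problems of this form [6].

For $r=q-1$, Theorem 1 of De Moor [7] states that the solution is $b_i=a_i-\tau\,u^TB_iv$, where $(u,\tau,v)$ is the triplet with the smallest $\tau\ge0$ satisfying

$$Av=D_vu\,\tau,\qquad A^Tu=D_uv\,\tau,\qquad u^TD_vu=v^TD_uv=1. \tag{2}$$

Here $A=B(a)$, $D_v=\sum_{i\ge1}B_ivv^TB_i^T$ and $D_u=\sum_{i\ge1}B_i^Tuu^TB_i$. The proof takes the existence of Lagrange multipliers for granted. This is justified for the Hankel matrices of [7], for which $D_v$ is invertible. But if a single sample of the Hankel matrix is known to be zero, (2) can give a wrong answer for almost all $a$.

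Later work handles degeneracy mostly through regularity or genericity assumptions. Ottaviani, Spaenlehauer and Sturmfels [15] count critical points for generic data. Cifuentes [5] certifies global optimality at low noise, near a non-tangential intersection. Li and Luo [11] and Noferini and Poloni [14] describe optimal corrections through normal cones, whose usual intersection rule needs a constraint qualification. Closest to our subject, Gnazzo, Guglielmi, Poloni and Sicilia [8, Theorem 4] derive equations equivalent to (2) for complex square matrices. They assume that, along a path towards the solution, the smallest singular value is simple and the projection of its singular dyad onto the structure stays bounded away from zero. General optimization theory offers conditions without such assumptions, in terms of infinite sequences [1] or of singular loci [12]. It also offers the Fritz John conditions, but these may hold at every feasible point.

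We give finite systems of equations that reduce to (2) in the simplest case, have finitely many values $\tau$, and need no regularity assumption. This is our main Theorem, in Section II. Section III identifies the structures for which (2) itself is correct. Section IV determines how large the new systems have to be, and Section V works out the Hankel example.

Data are real, except in Section IV.B. Norms are Euclidean or Frobenius norms. A vector $b$ is *feasible* if $\operatorname{rank}B(b)\le r$. We write $d=q-r$ and

$$L(h)=\sum_{i=1}^m h_iB_i,\qquad L^*(Z)=(\operatorname{tr}B_i^TZ)_{i=1}^m,\qquad G(U,V)=L^*(UV^T).$$

## II. Structured Total Least Squares and singular chains

A *singular chain of length $k\ge1$ at $b^0$* consists of polynomials $b(t)\in\mathbb R^m$, $U(t)\in\mathbb R^{p\times d}$ and $V(t)\in\mathbb R^{q\times d}$, with $b(0)=b^0$ and $\operatorname{rank}V(0)=d$, such that

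$$
\begin{aligned}
B(b(t))\,V(t)&\equiv0,\\
B(b(t))^T\,U(t)&\equiv0,\\
G(U(t),V(t))&\equiv t^{k-1}(a-b^0).
\end{aligned}\tag{3}
$$

Here and below, $\equiv$ denotes equality modulo $t^k$. Only the first $k$ coefficients matter, so we may also use power series. The *value* of the chain is $\tau=\|a-b^0\|$.

**Theorem 1 (STLS as a nonlinear generalized SVD with chains).** *Suppose that (1) has a feasible point and that $a$ is not feasible. Put*

$$N=\sum_{j\ge0}4^j\binom{pd}{j}\binom{rd}{j}.$$

*(a) Every local minimizer of (1) carries a chain of length at most $(N+1)/2$.*

*(b) The values of all chains, of all lengths, form a finite set. If $\tau$ is the smallest value, the minimum in (1) is $\tau^2$. The global minimizers are exactly the points $b^0$ of the chains with this value, and*

$$b_i^0=a_i-\big(\text{coefficient of }t^{k-1}\text{ in }\operatorname{tr}U(t)^TB_iV(t)\big).$$

*(c) If $k(b)$ is the length of the shortest chain at $b$, then*

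$$\sum_{b\ \text{strict local minimizer}}(2k(b)-1)\le N.$$

To see what the theorem says, take $d=1$. Then

$$D_vu=L(G(u,v))v,\qquad D_uv=L(G(u,v))^Tu,\qquad u^TD_vu=v^TD_uv=\|G(u,v)\|^2.$$

With $b=a-\tau G(u,v)$, the first two equations of (2) become $B(b)v=0$ and $B(b)^Tu=0$. So the triplets of [7] are precisely the chains $(b,\tau u,v)$ of length one.

For $k>1$, the first line of (3) says that the coefficients of $V(t)$ form a Jordan chain of the matrix polynomial $B(b(t))$. The quotient $U(t)/t^{k-1}$ acts as a Lagrange multiplier that is allowed to have a pole. Note that $N$ depends only on $p,q,r$, and not on the structure or on $m$.

We use the following standard facts about semialgebraic sets [2], [3].

- **F1.** Sets defined from semialgebraic sets by quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **F2.** A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial. A countable semialgebraic set is finite.
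- **F3.** For small $\epsilon>0$, a semialgebraic function of $\epsilon$ is a convergent series in integer powers of some root $\epsilon^{1/\nu}$, with finitely many negative powers.
- **F4.** A semialgebraic set has finitely many connected components. Two points of one component are joined in it by a continuous path, differentiable outside a finite set.
- **F5.** Each point in the closure of a semialgebraic set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$.

**Proof of Theorem 1:** We obtain multipliers from a quadratic penalty, an idea that goes back to McShane [13]. The penalty is a perturbed version of the regularization of [9]. We expand its minimizers in fractional powers and compare the pole of the multiplier with the number of conjugate expansions. Steps 1–5 concern strict local minimizers $b^*$, and use about $a$ only that $a\ne b^*$.

**Step 1: A generic perturbation.** The set

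$$\mathcal N=\{(Y,Z):\ \operatorname{rank}Y=r,\ Y^TZ=0,\ YZ^T=0\}$$

is the normal bundle of the manifold of $p\times q$ matrices of rank $r$. It is a smooth semialgebraic manifold of dimension $pq$. For $\epsilon>0$, define

$$\Phi_\epsilon:\mathcal N\to\mathbb R^{p\times q},\qquad \Phi_\epsilon(Y,Z)=Y+L(L^*(Z))+\epsilon Z.$$

Consider the pairs $(\epsilon,W)$ for which $A+\epsilon W$ is a critical value of $\Phi_\epsilon$. They form a semialgebraic set, of measure zero by the theorems of Sard and Fubini. By F2, some nonzero polynomial $\Pi(\epsilon,W)$ vanishes on it. Fix $W$ such that $\Pi(\cdot,W)$ is not the zero polynomial. Then $A+\epsilon W$ is a regular value of $\Phi_\epsilon$ for all small $\epsilon>0$.

**Step 2: The penalized problem.** Take a closed ball centered at $b^*$ in which $b^*$ is the only minimizer of (1). Over $b$ in this ball and $Y$ of rank at most $r$, minimize

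$$\|a-b\|^2+\epsilon\|Z\|^2,\qquad\text{where } Z=(B(b)+\epsilon W-Y)/\epsilon.$$

Minimizers exist, and by F1 we can choose one that is semialgebraic in $\epsilon$. Comparison with $(b^*,B(b^*))$ gives

$$\|a-b\|^2+\epsilon\|Z\|^2\le\|a-b^*\|^2+\epsilon\|W\|^2. \tag{4}$$

Hence $B(b)-Y=\epsilon(Z-W)\to0$ as $\epsilon\to0$. Every cluster point of $b$ is therefore feasible and no farther from $a$ than $b^*$. It follows that $b\to b^*$, and then (4) gives

$$\epsilon\|Z\|^2\to0. \tag{5}$$

For small $\epsilon$, the point $b$ is interior to the ball. Differentiation with respect to $b$ yields

$$a-b=L^*(Z). \tag{6}$$

In particular, $Z$ stays bounded away from zero. Now $Y$ is a best approximation of rank at most $r$ to $B(b)+\epsilon W$, with nonzero error $\epsilon Z$. By the Eckart–Young theorem, $(Y,Z)\in\mathcal N$. By (6), $\Phi_\epsilon(Y,Z)=A+\epsilon W$.

**Step 3: Expansion.** Carry out Step 2 for any finite collection of strict local minimizers. For each of them, the orthogonal projector onto $\ker Y$ is bounded and semialgebraic, so it converges by F3. Make one generic orthogonal change of basis in $\mathbb R^q$. This affects neither the problem, nor Step 1, nor the existence of chains. Afterwards each limiting kernel has a basis whose last $d$ rows form $I_d$. So for small $\epsilon$,

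$$\ker Y=\operatorname{range}V,\qquad V=\begin{pmatrix}X\\I_d\end{pmatrix},$$

where $X\in\mathbb R^{r\times d}$ converges. Since $(Y,Z)\in\mathcal N$, we have

$$Z=UV^T,\qquad YV=0,\qquad Y^TU=0, \tag{7}$$

where $U$ consists of the last $d$ columns of $Z$.

By F3, $X$ and $U$ are Laurent series in $t=\epsilon^{1/\nu}$. Choose $\nu$ minimal. The series $X$ and $b=a-G(U,V)$ are bounded, so they are power series.

**Step 4: The chain.** As $Z$ does not tend to zero, the lowest power in $U$, and also in $Z$, is $t^{1-k}$ for some $k\ge1$. By (5), $\nu>2(k-1)$, that is,

$$2k-1\le\nu. \tag{8}$$

Consequently

$$B(b)-Y=t^\nu(Z-W)=O(t^{\nu-k+1})=O(t^k).$$

Put $\tilde U=t^{k-1}U$, which is a power series. From (7), $B(b)V\equiv0$ and $B(b)^T\tilde U\equiv0$. From (6),

$$G(\tilde U,V)=t^{k-1}(a-b(t))\equiv t^{k-1}(a-b^*).$$

Thus $(b,\tilde U,V)$ is a chain of length $k$ at $b^*$.

**Step 5: Counting conjugates.** Let $Y_1$ denote the first $r$ columns of $Y$. Each pair $(X,U)$ from Step 3 solves the square polynomial system

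$$YV=0,\qquad Y_1^TU=0, \tag{9}$$

in which $Y$ stands for $A+\epsilon W-L(G(U,V))-\epsilon UV^T$.

We first show that the Jacobian of (9) is nonsingular at this solution. There $Y=Y_1(I_r\ \ {-X})$, so $Y_1$ has rank $r$. If $Y$ is regarded as an independent variable, the derivative of (9) with respect to $U$ and the last $d$ columns of $Y$ is onto. Hence (9) locally defines a manifold of triples $(Y,X,U)$, which $(Y,X,U)\mapsto(Y,UV^T)$ maps into $\mathcal N$.

A null vector $(\dot X,\dot U)$ of the Jacobian, together with the induced $\dot Y$, is tangent to this manifold. Its image $(\dot Y,\dot Z)$ is tangent to $\mathcal N$ and lies in the kernel of the derivative of $\Phi_\epsilon$. By Step 1, $\dot Y=\dot Z=0$. The last $d$ columns of $\dot Z$ give $\dot U=0$. The linearization of $YV=0$ gives $Y_1\dot X=0$, so $\dot X=0$.

The Jacobian determinant is therefore a nonzero Laurent series in $t$. Replace $t$ by $\zeta t$, where $\zeta^\nu=1$. This leaves $\epsilon$ unchanged, and by minimality of $\nu$ it produces $\nu$ distinct series $(X,U)$. For small $\epsilon>0$ they give $\nu$ distinct nonsingular complex solutions of (9). Different minimizers give different solutions, because $a-G(U,V)$ tends to the minimizer in question.

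In the variables $(X,U)$, system (9) has $pd$ equations of bidegree at most $(2,1)$ and $rd$ equations of bidegree at most $(1,2)$. By the multihomogeneous Bézout theorem [16], its number of isolated complex solutions is at most the coefficient of $\alpha^{rd}\beta^{pd}$ in $(2\alpha+\beta)^{pd}(\alpha+2\beta)^{rd}$. This coefficient is $N$. So the numbers $\nu$ of our minimizers add up to at most $N$. With (8), this proves (c), and (a) for strict local minimizers.

**Step 6: Minimizers that are not strict.** Let $b^*$ be any local minimizer, and put $a'=(a+b^*)/2\neq b^*$. The identity

$$\|a'-b\|^2-\|a'-b^*\|^2=\tfrac12\big(\|a-b\|^2-\|a-b^*\|^2\big)+\tfrac12\|b-b^*\|^2$$

shows that $b^*$ is a strict local minimizer for the data $a'$. Take the chain given by Steps 1–5 for $a'$ and double its $U$. This is a chain for $a$, which proves (a).

**Step 7: Values of chains of a fixed length.** For fixed $k$, the coefficients of the chains form a semialgebraic set. Every chain satisfies $\operatorname{tr}U^TB(b)V\equiv0$. Differentiate this relation along a path of chains, writing a dot for the derivative. By (3),

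$$0\equiv\operatorname{tr}\dot U^TB(b)V+\operatorname{tr}U^TB(b)\dot V+G(U,V)^T\dot b\equiv t^{k-1}(a-b^0)^T\dot b^0.$$

So the value is constant along the path. By F4, there are finitely many values for each $k$, and hence countably many in all.

**Step 8: Values of all chains.** For $b^0\in\mathbb R^m$, let $T(b^0)$ be the set of tuples $(b,U,V,\lambda,\delta)$ with $\lambda>0$ and

$$\|B(b)V\|+\|B(b)^TU\|+\|G(U,V)-\lambda(a-b^0)\|\le\delta\lambda.$$

We claim that $b^0$ carries a chain if and only if the closure of $T(b^0)$ contains a point $(b^0,U^0,V^0,\lambda^0,0)$ with $\operatorname{rank}V^0=d$.

Given a chain, take $\lambda=t^{k-1}$ and $\delta=Ct$ with $C$ large, and let $t\downarrow0$. Conversely, F5 gives an analytic curve starting at such a point. On this curve $\lambda=ct^{k-1}+O(t^k)$ for some $c>0$ and $k\ge1$, and $\delta\lambda=O(t^k)$. Then $(b,U/c,V)$ is a chain of length $k$.

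By the claim and F1, the set of values is semialgebraic. It is countable by Step 7, so it is finite by F2.

Finally, the point $b^0$ of any chain is feasible, since $B(b^0)V(0)=0$. The feasible set is closed and nonempty, so global minimizers exist, and each of them carries a chain by (a). This proves (b). □

Some familiar features of triplets carry over to chains.

**Property 1: Orthogonality.** If $B_0=0$, then $0\equiv\operatorname{tr}U^TB(b)V=G(U,V)^Tb\equiv t^{k-1}(a-b^0)^Tb^0$. So for every chain the residual is orthogonal to the approximant.

**Property 2: Nothing is added in the regular case.** Let $d=1$ and let $(b,u,v)$ be a chain with $D_{v(0)}$ invertible. Then $G(\cdot,v(0))$ is injective, so (3) forces $u(t)\equiv t^{k-1}l$ for a constant vector $l$. Hence $(b^0,l,v(0))$ is already a chain of length one.

**Property 3: Weights.** A criterion $(a-b)^T\Omega(a-b)$ with $\Omega$ positive definite is reduced to (1) by a linear change of parameters. Theorem 1 then holds with the same $N$, with $\Omega(a-b^0)$ in (3), and with values measured in the weighted norm.

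## III. Structures for which triplets suffice

In this section $r=q-1$. Fix $B_1,\dots,B_m$. An *instance* consists of a matrix $B_0$, any number of constant rows appended to $B(b)$, and a vector $a$, such that the assumptions of Theorem 1 hold. The appended rows represent exact linear constraints on the kernel vector.

**Theorem 2 (Range of validity of the nonlinear generalized SVD).** *For $r=q-1$, the following are equivalent.*

*(i) In every instance, every local minimizer carries a chain of length one.*

*(ii) In every instance, (2) has a solution for which $\tau^2$ is the minimum in (1).*

*(iii) For all $u,w\in\mathbb R^p$ and $v,x\in\mathbb R^q$,*

$$G(u,v)=0\ \text{ and }\ G(u,x)=G(w,v)\quad\Longrightarrow\quad G(u,x)=0. \tag{10}$$

**Proof of Theorem 2:** Clearly (i) implies (ii).

**Step 1: (ii) implies (iii).** Suppose that $G(u,v)=0$ and $g=G(u,x)=G(w,v)\ne0$. Then $v$ and $x$ are linearly independent. Choose $\eta$ with $\eta^Tv=0$ and $\eta^Tx=1$. Put $B_0=-L(g)v\eta^T$ and $a=g$, and append constant rows $C$ with $\ker C=\operatorname{span}(v,x)$. Note that $u^TB_0=0$ and $w^TB_0x=-\|g\|^2\ne0$.

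Let $b$ be feasible, with kernel vector $y=\alpha v+\beta x\neq0$. Then

$$0=u^T(B_0+L(b))y=\beta\,g^Tb.$$

If $\beta=0$, then $0=w^T(B_0+L(b))v=g^Tb$. So every feasible point is orthogonal to $g$. Hence $a$ is not feasible, and the feasible point $b=0$ is the unique global minimizer. Its kernel is spanned by $v$, since $B_0x\neq0$.

An optimal triplet would give vectors $l,l'$ with $G(l,v)=g$ and $B_0^Tl+C^Tl'=0$. Multiplying the last equation by $x^T$ gives

$$0=l^TB_0x=-g^TG(l,v)=-\|g\|^2,$$

a contradiction.

**Step 2: (iii) implies (i).** Condition (10) is unchanged when zero rows are appended to $B_1,\dots,B_m$, so we absorb the constant rows into $B$. Let $b$ be a local minimizer and let $0\neq v\in\ker B(b)$. Define $M_0h=L(h)v$. We need a vector $l$ with $M_0^Tl=a-b$ and $B(b)^Tl=0$. It exists provided that

$$M_0h+B(b)x=0\quad\Longrightarrow\quad(a-b)^Th=0.$$

Fix such a pair $(h,x)$ and define $M_1h'=L(h')x$. Put

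$$R=\operatorname{range}M_0+M_1(\ker M_0).$$

If $u\perp R$, then $G(u,v)=M_0^Tu=0$, and $G(u,x)=M_1^Tu$ lies in $(\ker M_0)^\perp=\operatorname{range}M_0^T$. By (10), $M_1^Tu=0$. Thus $R$ contains $\operatorname{range}M_1$.

The linear map

$$(z,y)\mapsto M_0z+M_1y+sM_1z$$

from $\mathbb R^m\times\ker M_0$ to $R$ is onto for $s=0$. It therefore has a right inverse that is continuous in $s$ for small $|s|$. Let $(z(s),y(s))$ be the resulting preimage of $-M_1h$. Then

$$B\big(b+s(h+y(s)+sz(s))\big)(v+sx)=0.$$

This is a feasible curve through $b$, defined for both signs of $s$. Hence $(a-b)^T(h+y(0))=0$. The line $b+s\,y(0)$ is feasible too, with kernel vector $v$, so $(a-b)^Ty(0)=0$. Subtracting gives $(a-b)^Th=0$. □

Condition (10) holds for many structures with singular $D_v$. Let

$$L(b)=\sum_jP_jT_j(b^{(j)})Q_j,$$

where $P_j,Q_j$ are constant and the $b^{(j)}$ are disjoint groups of parameters. Let each $T_j$ be an unstructured, symmetric, Hankel or Toeplitz matrix, all of whose parameters are free. For each of these types, $u^TT_j(\cdot)v$ vanishes identically only if $u=0$ or $v=0$. So $G(u,v)=0$ means that, for each $j$, either $P_j^Tu=0$ or $Q_jv=0$. Then the $j$th block of $G(u,x)$ or of $G(w,v)$ is zero, and (10) follows. Thus (2) is correct for any arrangement of such blocks and exact blocks.

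## IV. The length of the chains

### A. Real matrices

Let $K(p,q,r)$ be the least integer such that every real problem (1) of this format, with any $m$ and under the assumptions of Theorem 1, has a chain of smallest value and of length at most $K(p,q,r)$.

**Theorem 3 (Worst case length).** *With $n=r(q-r)$,*

$$\lfloor p/n\rfloor^n\le K(p,q,r)\le(22p/r)^n.$$

*Moreover, $K(p,q,q-1)\ge2^{\lfloor(q-1)/3\rfloor}$ for all $p\ge q$.*

For fixed $q$ and $r$, the length therefore grows exactly like $p^{r(q-r)}$. For $r=q-1$ it lies between $(p/2r)^r$ and $(22p/r)^r$, and it is exponential in $q$ even for square matrices.

**Proof of Theorem 3:** The upper bound follows from Theorem 1 and

$$N\le4^n\binom{pd+n}{n}\le\big(4\mathrm e\,(p+r)/r\big)^n\le(22p/r)^n.$$

**Step 1: A structure with one feasible point.** We may assume $\ell=\lfloor p/n\rfloor\ge2$. Number the entries of an $r\times d$ matrix $X$ as $x_1,\dots,x_n$, with $x_s$ in position $(i_s,c_s)$. Take parameters $\beta_{s,j}$ for $1\le s\le n$ and $1\le j<\ell$, and set

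$$\beta_{s,0}=1,\qquad \beta_{s,\ell}=\beta_{s+1,1}\quad(s<n),\qquad\beta_{n,\ell}=0.$$

The matrix $B(b)$ has one row for each pair $(s,j)$ with $1\le j\le\ell$, followed by $p-n\ell$ zero rows. Row $(s,j)$ contains:

- $\beta_{s,j-1}$ in column $i_s$, and zeros in the rest of the first $r$ columns;
- $-\beta_{s,j}$ in column $r+c_s$;
- a new parameter, used nowhere else, in each of the remaining $d-1$ columns.

The rows with $j=1$ make the first $r$ columns independent. So $b$ is feasible exactly when $B(b)V=0$ for some $V=\binom{X}{I_d}$. These equations say that $\beta_{s,j}=\beta_{s,j-1}x_s$, and they determine the new parameters. All but one of them serve to express $b$ and $V$ as polynomials $b[\xi]$, $V[\xi]$ in $\xi=x_1$, with

$$x_s=\xi^{\ell^{s-1}},\qquad\beta_{s,j}=x_s^j\quad(j<\ell).$$

The remaining equation is $\xi^{\ell^n}=0$. Thus

$$B(b[\xi])V[\xi]=\xi^{\ell^n}E \tag{11}$$

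for a constant matrix $E$, and the only feasible point is $b[0]=0$. Also $b'[0]\ne0$, since $\beta_{1,1}=\xi$.

**Step 2: Its chains are long.** Take any $a$ with $a^Tb'[0]\ne0$, and a chain of length $k$. The bottom $d\times d$ block $S(t)$ of $V(t)$ is invertible at $t=0$. Replacing $(U,V)$ by $(US^T,VS^{-1})$, we may assume $S=I_d$. The elimination in Step 1 involves no division, so it is valid modulo $t^k$. Hence $b(t)\equiv b[\xi(t)]$ and $V(t)\equiv V[\xi(t)]$, with $\xi(0)=0$.

Differentiate (11) with respect to $\xi$, substitute $\xi(t)$, and take the inner product with $U(t)$. By (3),

$$t^{k-1}a^Tb'[0]\equiv\ell^n\,\xi(t)^{\ell^n-1}\operatorname{tr}U(t)^TE.$$

The left side is nonzero modulo $t^k$, and the right side is $O(t^{\ell^n-1})$. So $k\ge\ell^n$.

**Step 3: Square matrices.** Now let $n=\lfloor(q-1)/3\rfloor$, which we may assume positive. Let $B$ be the $2n\times(n+1)$ structure of Step 1 with $d=1$ and $\ell=2$, and take $a$ as in Step 2. The matrix

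$$\hat B(b)=\begin{pmatrix}I_{2n}&B(b)\\B(b)^T&0\end{pmatrix}$$

has order $3n+1$. It is singular only at $b=0$, where its kernel has dimension one.

Let $(b,\hat u,\hat v)$ be a chain of length $k$ for $\hat B$. Then $\hat v\equiv\binom{-w}{y}$, where $w=B(b)y$, $B(b)^Tw\equiv0$ and $y(0)\ne0$.

Pick a coordinate in which $\hat v(0)$ is nonzero, and choose a scalar series $\lambda$ so that this coordinate of $\hat u-\lambda\hat v$ vanishes. The other columns of $\hat B(0)$ are independent, and $\hat B(b)(\hat u-\lambda\hat v)\equiv0$ by symmetry. Hence $\hat u\equiv\lambda\hat v$, and the last line of (3) becomes

$$-2\lambda\,G(w,y)\equiv t^{k-1}a,$$

where $G$ refers to $B$.

Let $i$ and $j$ be the orders of vanishing of $\lambda$ and $w$. Then $k'=k-i-j\ge1$. Since $w$ is real and $w^Tw=y^TB(b)^Tw\equiv0$, we have $2j\ge k$, and so $j\ge k'$. It follows that $(b,\,-2\lambda w/t^{i+j},\,y)$ is a chain of length $k'$ for $B$. By Step 2, $k\ge k'\ge2^n$.

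To reach the format $p\times q$, take the direct sum with an identity matrix and append zero rows. A chain of the enlarged structure restricts to a chain of $\hat B$. □

### B. Complex square matrices

Step 3 above relied on the data being real. For complex square matrices, the setting of [8], the chains are much shorter. Let $B_i$, $a$ and $b$ be complex. Keep $G(u,v)=(u^TB_iv)_i$, and define chains by (3) with $\overline{a-b^0}$ in place of $a-b^0$.

**Theorem 4 (Linear length in the complex square case).** *Let $p=q$, $r=q-1$, $\det A\ne0$ and $\rho=\max_{i\ge1}\operatorname{rank}B_i$. Then every local minimizer of (1) over $\mathbb C^m$ carries a chain of length at most $2\rho-1\le2q-1$.*

**Proof of Theorem 4:** Let $b^*$ be the minimizer and $\tau=\|a-b^*\|$. Write $b=b^*+Qz$, where $Q$ is unitary with first column $(a-b^*)/\tau$, and $z=(z_1,z')$. Put $f(z)=\det B(b)$. As $f(\tau,0)\ne0$, the polynomial $f(z_1,0)$ vanishes at $0$ to a finite order $\mu\ge1$. By local optimality, the zeros of $f$ near $0$ satisfy

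$$2\tau\operatorname{Re}z_1\le\|z\|^2. \tag{12}$$

**Step 1: The determinant.** Give $z_1$ weight two and the other variables weight one. We claim that every monomial of $f$ has weight at least $2\mu$. The argument is of the Newton polygon type used by Burke and Overton [4].

Suppose the claim is false. Let $\theta$ be the minimum of $|\alpha|/(\mu-j)$ over the monomials $z_1^jz'^\alpha$ of $f$ with $j<\mu$. Then $0<\theta<2$. As $s\downarrow0$, the polynomials $s^{-\theta\mu}f(s^\theta z_1,sz')$ converge to a polynomial $f_\theta$. It consists of a nonzero multiple of $z_1^\mu$ and at least one term of lower degree in $z_1$. So $f_\theta$ has a zero $\zeta$ with $\zeta_1\ne0$.

The points $(\mathrm e^{\mathrm i\theta\phi}\zeta_1,\mathrm e^{\mathrm i\phi}\zeta')$, $\phi\in\mathbb R$, are zeros as well, so we may assume $\zeta_1>0$. By Hurwitz's theorem, $f$ has zeros $(s^\theta(\zeta_1+o(1)),s\zeta')$. They violate (12) for small $s$, which proves the claim.

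By the claim, the homogeneous part of $f$ of lowest ordinary degree is a multiple of $z_1^\mu$. Since $z_1$ is a nonzero linear form in $b-b^*$, the determinant has degree at least $\mu$ in some $b_i$. That degree is at most $\operatorname{rank}B_i$, so $\mu\le\rho$.

**Step 2: The chain.** Let $\omega$ be the lowest weight of a monomial in any entry of $\operatorname{adj}B$. Let it occur in the entry $c$, in position $(i,j)$. The derivative $\partial f/\partial z_1$ is a linear combination of the entries of $\operatorname{adj}B$ and contains $z_1^{\mu-1}$. Thus $\omega\le2\mu-2$, and $k=2\mu-\omega-1$ satisfies $1\le k\le2\rho-1$. Put

$$v=\operatorname{adj}(B)e_j/c,\qquad u=\operatorname{adj}(B)^Te_i/c,\qquad\psi=f/c=1/(B^{-1})_{ij}.$$

Then $Bv=\psi e_j$, $B^Tu=\psi e_i$ and $\nabla_b\psi=G(u,v)$.

Let $f_0$ and $c_0$ be the parts of $f$ and $c$ of lowest weight. In $z_1$, the first has degree $\mu$ and the second has degree less than $\mu$. So we can choose $\zeta$ with $c_0(\zeta)\ne0$ at which $\gamma=\partial(f_0/c_0)/\partial z_1$ is nonzero.

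Along the curve $z=(t^2\zeta_1,t\zeta')$, the vectors $u$ and $v$ are power series in $t$, and $v_i=1$. Moreover $\psi=t^{k+1}\Psi(t,\zeta)$, where $\Psi$ is analytic near $(0,\zeta)$ and $\Psi(0,\cdot)=f_0/c_0$. Differentiating in $\zeta$ gives $\partial\psi/\partial z_1\equiv\gamma t^{k-1}$ and $\nabla_{z'}\psi\equiv0$. Hence

$$Bv\equiv0,\qquad B^Tu\equiv0,\qquad G(u,v)\equiv(\gamma/\tau)\,t^{k-1}\,\overline{(a-b^*)}.$$

Rescaling $u$ gives the chain. □

## V. An example: noisy realization with one exact sample

Approximate the sequence $0,a_1,\dots,a_p$ by one with a rank deficient $p\times2$ Hankel matrix, keeping the first sample equal to zero:

$$B(b)=\begin{pmatrix}0&b_1\\b_1&b_2\\\vdots&\vdots\\b_{p-1}&b_p\end{pmatrix},\qquad G(u,v)_i=u_{i+1}v_1+u_iv_2\quad(u_{p+1}=0).$$

Assume $p\ge2$ and $a_{p-1}a_p\ne0$. A kernel vector with $v_2\neq0$ forces $b=0$, and one with $v_2=0$ forces $b_1=\dots=b_{p-1}=0$. So the feasible points are the multiples of $e_p$, and the solution is $a_pe_p$.

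- **Triplets miss the solution.** At a nonzero feasible point, the kernel equations give $v_2=0$ and $u_p=0$. Then $G(u,v)_{p-1}=0\ne a_{p-1}$. The only approximant that (2) produces is therefore $b=0$, for instance with $v=e_2$, $u=a/\|a\|$ and $\tau=\|a\|$. For $a=(1,1,1,1,10)^T$ it returns $\tau^2=104$, whereas the minimum is $4$. The ratio is unbounded as $a_p$ grows.

- **The Fritz John conditions select nothing.** With $u=e_1$ and $v=e_1$, the equations $B(b)v=0$, $B(b)^Tu=0$ and $G(u,v)=0$ hold at every feasible point.

- **A chain of length $p$ finds the solution.** With $a_0=0$, put
$$b_i(t)=a_pt^{p-i},\qquad v(t)=\begin{pmatrix}1\\-t\end{pmatrix},\qquad u_i(t)=a_{i-1}t^{p-1}-\frac{a_{p-1}}p\,t^{i-1}.$$
Modulo $t^p$, the first column of $B(b(t))$ is $t$ times the second, and $\sum_ib_iu_i\equiv0$. Also $u_{i+1}-tu_i\equiv a_it^{p-1}$ for $i<p$, and $tu_p\equiv0$. This is (3) at $b^0=a_pe_p$. For comparison, Theorem 1 guarantees a length of at most $2p+1$.

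## VI. Conclusions

Once chains are admitted alongside triplets, the nonlinear generalized SVD describes the solution of every feasible real STLS problem whose data violate the rank bound. The set of values stays finite. For fixed $q$ and $r$, our bound on the length has the exact order in $p$. For rank reduction by one, condition (10) says precisely when triplets suffice in every instance.

These results characterize the optimum but do not compute it efficiently. Like a triplet, a single chain need not belong to a minimizer. We have not determined the exact worst case length, nor whether the inverse iteration of [7] can be adapted to chains.
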